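# Limits on Model Error for Search in Cooperative Partially Observable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent search improves a blueprint policy by having each agent reproduce the search of her teammates. This presumes that all agents hold the same model of the game. We ask how far their models may differ in the worst case. We consider turn-based cooperative games with public actions, returns in $[0,1]$, horizon $T$, and at most $R$ private histories per agent at each public history.

For every fixed $\varepsilon>0$ we construct two-agent games with $T=O(\log R)$ in which multi-agent search with an exact shared model raises the return from at most $\varepsilon$ to at least $1-\varepsilon$. Yet every protocol, even with a shared seed and unlimited computation, is held to $\varepsilon$ on one of these games by an error of $O(1/\sqrt R)$ in one agent's model. Constant errors in $O(1)$ of the model's $\Theta(R)$ parameters have the same effect.

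Conversely, for a fixed search accuracy and fixed numbers of agents and actions, an exponential-time rounding step makes search tolerate error $\Omega(1/(T\sqrt R))$. The exponent $1/2$ is therefore optimal.

## 1 Introduction

Two robots that work beside a person may run the same software and still hold slightly different estimates of what that person will do. For a robot that plans alone, a small error in such an estimate has a small cost. Robots that interpret each other's actions face a second risk. Each works out what an action means by repeating the other's reasoning, and a small difference in inputs can change that meaning.

This risk arises in SPARTA (Lerer et al. 2020). In its multi-agent form, every agent computes the action that search would select for every private history in the common-knowledge *range*. Because all agents compute the same table, their beliefs stay correct. Lerer et al. assume exact models, and leave open how to make search robust to an imperfect model of a partner.

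In this paper we bound how robust any such method can be. We allow the team to replace search by an arbitrary protocol, and ask only that it earn nearly as much as search would have earned with an exact model. Our main result is that this is impossible, in the worst case, once the error reaches $C/\sqrt R$, where $R$ bounds the range. Almost the entire return is lost. The hard games have two agents, a bounded number of actions and logarithmic horizon. Their rules, rewards and blueprint are known exactly. Only the biases of some coins are uncertain, and these can be read as the policy of a teammate who does not search.

The construction rests on the fact that one-ply search can evaluate a circuit without a single visible deviation from the blueprint. Each time a partner declines to deviate, some private histories are ruled out, and this determines which ones would deviate next. We use this process to make search encode the model into a convention. Agents with different models almost never reach the same convention, whatever method they use.

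We also give an upper bound that matches up to a factor of the horizon. For horizons shorter than order $\log R$, the tolerable error is $2^{-\Theta(T)}$.

## 2 Related Work

Successors of SPARTA reduce its cost by learning beliefs (Hu et al. 2021) or by taking small regularized steps from the blueprint (Sokota et al. 2024). Anwar et al. (2024) formulate coordination among agents who hold different noisy copies of a Dec-POMDP, and give a reduction and training methods. Our lower bound covers all such methods. We know of no earlier bound relating the range to the model error that search can tolerate.

Small failures of common knowledge are known to disrupt coordination (Rubinstein 1989). Ghazi et al. (2016) show that uncertainty about the function being computed can greatly increase communication. A square-root threshold is known when the stated task is to produce *identical outputs* from nearby inputs, as in randomized rounding (Kindler et al. 2008), common randomness (Bogdanov and Mossel 2011) and replicable estimation (Hopkins et al. 2024). Lemmas 3 and 5 below adapt the results of Bogdanov and Mossel and of Kindler et al., respectively. These results alone do not bound the return in a game. One play exposes only a few entries of each policy, so a team may do well without identical policies.

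Sensitivity lower bounds for approximation algorithms are also close (Fleming and Yoshida 2024; Yoshida and Zhang 2026). Yoshida and Zhang use locally testable codes to force a near-optimal solution to move far when the input changes, and we use codes for the same purpose. We must additionally handle tiny errors in all parameters and agents who see each other's actions. Above all, our benchmark is the return of one-ply search, so the unstable solution has to be one that this search actually finds.

Our code is an expander code (Sipser and Spielman 1996) on an abelian lift, following Panteleev and Kalachev (2022). Clustering of approximate codewords is used by Anshu, Breuckmann and Nirkhe (2023). Inference from silence is familiar from the muddy children puzzle, and Hązła et al. (2019) build logical gates from networks of many Bayesian agents.

## 3 Background

We consider finite Dec-POMDPs with $N$ agents, perfect recall and at most $T$ steps. In each step one agent, determined by the public history, takes a public action. Her legal actions form a subset of $\mathcal A$ that may depend on her action-observation history (AOH). Chance moves produce public and private observations. The return lies in $[0,1]$ and is revealed at the end. A game has *range at most $R$* if each public history is compatible with at most $R$ AOHs of any one agent. Every game comes with a deterministic blueprint $\pi_b$.

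Let $\pi$ be a deterministic joint policy, and let $\tau$ be an AOH of the acting agent that $\pi$ reaches with positive probability. We write $Q^\pi(\tau,a)$ for the expected return, conditional on $\tau$, when play follows $\pi$ until $\tau$, then $a$, and then $\pi_b$. We call $\pi$ a **$\theta$-search policy** if at every such $\tau$,

$$Q^\pi(\tau,\pi(\tau))\ \ge\ \max\Big\{Q^\pi(\tau,\pi_b(\tau)),\ \max_a Q^\pi(\tau,a)-\theta\Big\}.\tag{1}$$

Consider the rule that takes the action with the best estimated value if it beats the blueprint action by more than $\theta/2$, and otherwise follows the blueprint. This *threshold rule* satisfies (1) whenever the estimates are within $\theta/4$. So multi-agent SPARTA, with this threshold, this accuracy and no cap on the range, plays a $\theta$-search policy. Our benchmark $V_\theta(G)$ is the *smallest* value of a $\theta$-search policy in the game $G$. Telescoping (1) shows that it is at least the value of $\pi_b$.

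A game $G'$ is a **$\delta$-accurate model** of $G$ if it has the same tree, observations and blueprint, and on every complete trajectory:

- the returns differ by at most $\delta$;
- the products of chance probabilities differ by a factor of at most $e^\delta$.

Corresponding conditional distributions are then within $1-e^{-2\delta}\le2\delta$ in total variation. Hence, for every $\pi$,

$$|Q^\pi_{G'}(\tau,a)-Q^\pi_G(\tau,a)|\le3\delta.\tag{2}$$

A **protocol** gives each agent a policy as a function of her own model and a shared random seed. The game and the models are fixed before the seed is drawn. Computation is unrestricted, and private randomness can be included in the seed.

## 4 Method

### 4.1 Search with Inexact Models

Single-agent search is robust to model error. If $\delta\le\theta/12$, then by (2) the searcher's moves satisfy (1), whatever the range.

Multi-agent search is not. Suppose Alice holds a random bit and announces a bit. Bob then either takes $1/2$, or guesses her bit for a payoff of $3/4$. In the blueprint she announces her bit and he takes $1/2$. Let announcing the opposite bit carry a small extra payment, just above the deviation threshold in her model and just below it in his. Then Alice flips her bit, and Bob guesses and is always wrong.

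### 4.2 Rounded Search

To avoid such disagreements, the agents can round their action values using the shared seed. Each agent constructs a joint policy one step at a time. At each step she computes the exact action values in her own model, under the policy she has constructed so far. She rounds them to within $\theta/4$ by the scheme of Lemma 5 and applies the threshold rule. At AOHs that her policy does not reach, she follows the blueprint.

In *joint rounding*, all action values at a public history are rounded as one vector. This takes time exponential in $R|\mathcal A|$. In *separate rounding*, the values at each AOH are rounded on their own. Each rounding uses a fresh part of the seed, indexed by the public history or the AOH.

### 4.3 Bounds on the Tolerable Error

Our main theorem says that no protocol can preserve the benefit of search at errors of order $1/\sqrt R$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\theta,C>0$ such that the following holds for all large $R$. There is a family of two-agent games with range at most $R$, horizon at most $C\log R$ and at most $C$ actions. The games differ only in $\Theta(R)$ coin biases, and their blueprint has value at most $\varepsilon$. For every protocol there are games $G,G'$ in the family such that:*

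1. *$G'$ is a $(C/\sqrt R)$-accurate model of $G$;*
2. *$V_\theta(G)\ge1-\varepsilon$;*
3. *the protocol has expected return at most $\varepsilon$ in $G$ when the first agent's model is $G$ and the second's is $G'$.*

*The statement remains true if item 1 is replaced by the condition that $G$ and $G'$ differ in at most $C$ biases.*

**Theorem 2.** *Let $0<\theta\le1$, and suppose each of $N$ agents holds a $\delta$-accurate model of a game $G$ with range at most $R$. Joint rounding has expected return at least*

$$V_\theta(G)-48NT\sqrt{R|\mathcal A|}\;\delta/\theta,$$

*and separate rounding has expected return at least $V_\theta(G)-2N\delta\,(33\sqrt{|\mathcal A|}/\theta)^T$.*

The next section describes the games of Theorem 1. Both proofs are in the Appendix.

## 5 The Hard Games

### 5.1 A Code of Conventions

Take a $d$-regular graph with edge set $E$, where $|E|=n$. Give each vertex $v$ a linear space $C_v$ of $\mathbb F_3$-valued assignments to its edges. A word $z\in\mathbb F_3^E$ *violates* $v$ if its restriction $z|_v$ is not in $C_v$. A *codeword* violates no vertex. We write $|z|$ for Hamming weight.

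**Lemma 1.** *There are constants $d,\eta>0$ and an unbounded increasing sequence of sizes $n$, with bounded consecutive ratios, for which such a system has the following properties.*

*(a) Every word with $|z|\le\eta n$ violates at least $|z|/d$ vertices.*

*(b) There is a set $I\subseteq E$ with $\kappa:=|I|/n\ge1/(2d)$, and a circuit over $\mathbb F_3$ that extends any assignment on $I$ to a codeword. The circuit has $O(\log n)$ layers of $O(n)$ gates, bounded fan-in and fan-out, and wires only between consecutive layers.*

We restrict the inputs to $x\in\{0,1\}^I$ and write $z(x)$ for the resulting codeword. Replacing each gate by a Boolean block of fixed size and depth gives a layered circuit of OR and NOR gates. Its gates have fan-in one or two and fan-out at most two. It has $L=O(\log n)$ layers of at most $W$ gates, where $W\ge9n$ is a fixed multiple of $n$.

Layer 1 consists of the input gates. Layer $L$ has a gate $o_{e,\xi,k}$ for each $e\in E$ and $\xi,k\in\mathbb F_3$, whose value is 1 exactly when $z(x)_e=k$.

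### 5.2 Rules of the Game

The game $G(w)$ has parameters $w\in[1/4,3/4]^I$. Each toss of *coin $e$* gives 1 with probability $w_e$ and 0 otherwise. There are up to $K$ rounds, where $K$ is a constant fixed in Appendix B. Put $\gamma=\varepsilon/(8K)$. **The blueprint always passes.**

**Hands.** Every gate is a possible hand. We add two layers of *main hands*. Layer $L+1$ consists of the pairs $(e,\xi)\in E\times\mathbb F_3$, and layer $L+2$ consists of the vertices. We also add a wire from each $o_{e,\xi,k}$ to $(e,\xi)$. Layers belong alternately to Alice and Bob, with Alice owning layer $L+1$.

A round has $L+2$ steps, and step $t$ belongs to the owner of layer $t$. An agent who is dealt a hand of layer $t$ is shown it privately just before step $t$. She has a choice only at that step, and must pass at her other steps. Instead of passing:

- the holder of a gate may *stop*;
- the holder of $(e,\xi)$ may announce $m\in\mathbb F_3$, and we call $m-\xi$ her *key*;
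- the holder of $v$ may announce an element of $C_v$.

**Deals.** Each round begins with an independent deal of one of three kinds.

- A *wire deal* gives the two ends of a wire to their owners. Its *head* is the end in the later layer.
- A *solo deal* gives one gate, its head, to its owner and nothing to the partner.
- A *main deal* gives $(e,\xi)$ to Alice and an endpoint $v$ of $e$ to Bob.

Wire and solo deals are called *side deals*. A side deal whose head is in layer $t$ has probability

$$p_t=\gamma\,2^{t-L-1}/(6W).$$

There are at most $3W$ of them for each $t$, so their total probability is at most $\gamma$. The $6n$ main deals share the remaining probability equally.

**Payoffs on a side deal.** The whole game ends as soon as someone stops or the head has moved. The round pays $\gamma/2$, except when the head acts as follows.

| Head and action | Wire deal | Solo deal |
|---|---|---|
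| NOR gate stops | $\gamma$ | $\gamma/4$ |
| OR gate stops | $0$ | $3\gamma/4$ |
| Input gate $e$ stops | – | $\gamma$ if coin $e$ gives 0, otherwise $0$ |
| $(e,\xi)$ announces $\xi+k$ on the wire from $o_{e,\xi,k}$ | $\gamma$ | – |

**Payoffs on a main deal.** The round *succeeds* if both agents announce and Bob's value for $e$ equals Alice's key. Otherwise it *fails*, and the game ends with no further payment. A success pays $\gamma$, and the deal is made public. If $e\in I$, coin $e$ is then tossed in public, and the round is a *hit* if the coin equals the key.

After $K$ successes, Alice may pass or *claim*. A claim pays a bonus of $1-K\gamma$ if there were at least $0.57\kappa K$ hits.

The random $\xi$ uses up Alice's whole message, so she cannot simply tell Bob her key. To succeed, the agents must already share an approximate codeword. To score hits, that word must fit the coins.

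**Size.** Returns lie in $[0,1]$, and the blueprint earns at most $\gamma$. The horizon is $K(L+2)+1$, and there are at most $3^d+6$ actions. At step $t$ of a round, each agent has seen either no hand or a hand from layer $t-1$ or $t$, and all earlier deals are public. The range is therefore at most $W+1$. Given $R$, we take the largest $n$ with $W+1\le R$, so that $|I|=\Theta(R)$.

## 6 Results

Fix $\varepsilon<1/3$, and take $\theta$ and $C$ from Theorem 1. Consider two-agent games with at most $C$ actions, range at most $R$ and horizon at most $T$. Let $\delta^*(R,T)$ be the supremum of the errors at which some protocol always earns at least $V_\theta(G)-\varepsilon$.

**Corollary 1.** *For large $R$ and $T$, with constants depending on $\varepsilon$,*

$$\Omega\!\left(\frac1{T\sqrt R}\right)\le\delta^*(R,T)\le O\!\left(\frac1{\sqrt R}\right)\quad\text{if }T\ge C\log R,$$

*and $\delta^*(R,T)=2^{-\Theta(T)}$ if $T<C\log R$.*

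*Proof.* The lower bounds on $\delta^*$ follow from Theorem 2. The upper bounds follow from Theorem 1, since $1-2\varepsilon>\varepsilon$. In the second case we apply it with range $\lfloor e^{T/C}\rfloor$. ∎

Comparing models in advance helps only slowly.

**Corollary 2.** *Suppose the agents may also exchange $B\le R/C$ bits before the game starts. For a suitable $C$, the first statement of Theorem 1 holds with accuracy $C\sqrt{(B+1)/R}$.*

So in the worst case, tolerating a constant error requires $\Omega(R)$ bits of advance communication. The proof is at the end of Appendix B.

## 7 Conclusions

The range limits the robustness of multi-agent search as well as its speed. For horizons between $C\log R$ and polylogarithmic in $R$, the worst-case tolerable error is $R^{-1/2}$ up to logarithmic factors. Above this level, no protocol can guarantee a constant share of the gain from search for every fixed search accuracy $\theta$.

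Our games are designed to be hard and the constants are large, so the results make no prediction about Hanabi. Two questions remain open: whether the factor $T$ in Corollary 1 is needed, and whether the guarantee of joint rounding can be attained in polynomial time.

## Appendix A: Proof of Lemma 1

We use three facts about $d$-regular graphs. Here $\lambda$ bounds the absolute values of all adjacency eigenvalues except the top one.

- *Expander mixing.* In a graph on $b$ vertices, a set $S$ spans at most $\frac12(d|S|^2/b+\lambda|S|)$ edges.
- *Friedman (2008).* For fixed even $d\ge4$ and all large $b$, there is a simple graph on $b$ vertices with $\lambda=3\sqrt d$.
- *Agarwal et al. (2019; Corollary 3 of the arXiv version).* Suppose $\lambda\ge\sqrt d$ and $2\le d\le\sqrt{b/(3\ln b)}$. A uniformly random signing of the adjacency matrix has norm $O(\lambda)$ with probability $1-e^{-\Omega(b/d^2)}$. The implied constants are absolute.

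**The local matrix.** Let $d$ be a large multiple of 100 and put $r=d/100$. For a small absolute constant $c_0>0$, there is a matrix $P\in\mathbb F_3^{r\times d}$ such that:

- every nonzero vector in $\ker P$ has weight greater than $c_0d$;
- $|yP|>d/2$ for every $y\ne0$.

Indeed, a random matrix fails with probability at most $3^{-r}\sum_{j\le c_0d}\binom dj2^j+3^re^{-d/18}$, which is less than 1.

**The graph.** Take a base graph from Friedman's theorem with $b=C_1\ell$ vertices. Here $\ell$ is large and $C_1$ is a large integer depending on $d$. Orient its edges. At each vertex $v$, assign the columns of $P$ bijectively to the incident edges, and call them $P_{v,e}$.

For each base edge $e$, choose $a_e\in\mathbb F_2^\ell$ and $\sigma_e\in\{\pm1\}$ uniformly and independently. Our graph has vertices $(v,h)$ with $h\in\mathbb F_2^\ell$. For each base edge $e=(v\to v')$, it has an edge $(e,h)$ joining $(v,h)$ to $(v',h+a_e)$. Thus $n=bd2^{\ell-1}$. The constraint at $(v,h)$ is

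$$\sum_{e\text{ leaving }v}P_{v,e}\,z(e,h)+\sum_{e\text{ entering }v}\sigma_eP_{v,e}\,z(e,h+a_e)=0.$$

The characters $\chi$ of $\mathbb F_2^\ell$ split the adjacency matrix into copies of the base matrix signed by $\chi(a_e)$. For $\chi\ne1$ this signing is uniformly random. By a union bound over $\chi$, with probability greater than $1/2$ our graph has $\lambda=O(\sqrt d)$. We take $d$ large enough that this is at most $c_0d/4$.

**Part (a).** Put $\eta=c_0/(4d)$. Let $|z|\le\eta n$, and let $S$ be the set of vertices touched by the support of $z$. Then $S$ contains at most a $c_0/4$ fraction of the $2n/d$ vertices, so mixing gives $2|z|\le c_0d|S|/2$. A vertex of $S$ that is not violated meets more than $c_0d$ edges of the support. Hence at least $|S|/2\ge|z|/d$ vertices are violated.

**Part (b).** Let $I_0$ be a maximal matching in the base graph, so that $|I_0|\ge b/4$. Put $I=I_0\times\mathbb F_2^\ell$.

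The transform $\hat z(e,\chi)=\sum_h\chi(h)z(e,h)$ is invertible over $\mathbb F_3$. It turns the constraints into one system $H_\chi\hat z(\cdot,\chi)=0$ for each $\chi$. The column of $H_\chi$ for $e=(v\to v')$ has $P_{v,e}$ in block $v$ and $\sigma_e\chi(a_e)P_{v',e}$ in block $v'$.

We claim that with probability greater than $1/2$, the columns outside $I_0$ span $\mathbb F_3^{rb}$ for every $\chi$. If they do not, some nonzero $y=(y_v)$ satisfies

$$y_vP_{v,e}+\sigma_e\chi(a_e)\,y_{v'}P_{v',e}=0\qquad\text{for all }e=(v\to v')\notin I_0.\tag{3}$$

Fix $\chi$ and a nonzero $y$ for which (3) has positive probability, and let $S=\{v:y_v\ne0\}$. Each $v\in S$ has at least $d/2$ edges outside $I_0$ on which its term is nonzero. The other term must be nonzero too, so these edges lie inside $S$. Mixing gives $d/2\le d|S|/b+3\sqrt d$, and so $|S|\ge b/4$.

At least $bd/16$ equations therefore have two nonzero terms. These hold independently, each with probability $1/2$. The claim fails with probability at most $2^\ell3^{rb}2^{-bd/16}<1/2$.

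Fix shifts and signs for which both the eigenvalue bound and the claim hold. The circuit has three stages:

1. Transform the input, using $\ell$ butterfly layers.
2. For each $\chi$, complete the transformed input to an element of $\ker H_\chi$ by a fixed linear map.
3. Invert the transform.

A linear map on $O(b)$ symbols takes $O(b)$ layers of width $O(b)$, by rotating the inputs past a row of accumulators. So the circuit has width $O(b2^\ell)=O(n)$ and depth $O(b+\ell)=O(\log n)$. ∎

## Appendix B: Proof of the Main Theorem

Fix $\nu>0$ with $48d\nu\le\eta$ and $(6+24d)\nu\le0.01/d$. Note that $0.01/d\le0.02\kappa$. Choose $K$, depending only on $\varepsilon$, so that

$$\exp\!\big(-2K(0.02\kappa)^2/(1+1/\nu)^2\big)\le\varepsilon/8.\tag{4}$$

Put $\theta=\frac12\min\{\gamma/1400,\ \gamma/d,\ \gamma^2n/(6W)\}$, which does not depend on $n$. Define the *score* of a word by

$$s(z,w)=\frac1{|I|}\sum_{e\in I}\Pr[\text{coin }e\text{ gives }z_e].$$

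Call $w$ *typical* if the average of $|w_e-1/2|$ over $I$ is at least $0.1$.

### B.1 Search with an Exact Model

**Lemma 2.** *If $w$ is typical, then $V_\theta(G(w))\ge1-\varepsilon$.*

*Proof.* Let $\pi$ be a $\theta$-search policy, and fix a history that it reaches at the start of a round. The AOH at which a gate $h$ is shown is always reached, through its solo deal. Put $\mathrm{val}(h)=1$ if $\pi$ passes there, and $\mathrm{val}(h)=0$ if it stops.

*Gates.* Let $h$ be in layer $t$. The deals that reach its AOH are its solo deal, its outgoing wires, and its incoming wires from gates of value 1. Let $j$ be the number of these incoming wires. The deals have total probability $q\le7p_t$.

On an outgoing wire, both actions pay $\gamma/2$ when the blueprint is followed afterwards. The advantage of stopping over passing is therefore $\gamma p_t/q$ times

$$\tfrac j2-\tfrac14\ \ \text{(NOR gate)},\qquad \tfrac14-\tfrac j2\ \ \text{(OR gate)},\qquad \tfrac12-w_e\ \ \text{(input gate }e).$$

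In the first two cases its absolute value is at least $\gamma/28>\theta$. By (1), a NOR gate passes exactly when $j=0$, and an OR gate passes exactly when $j\ge1$. So $\mathrm{val}$ is the evaluation of the circuit on the input values $x$. Put $z=z(x)$.

In the third case, $x_e$ is the likelier side of coin $e$ whenever $|w_e-1/2|>7\theta/\gamma$. Hence $s(z,w)\ge0.6-14\theta/\gamma\ge0.59$.

*Alice.* Her hand $(e,\xi)$ is reached by two main deals, of total probability at most $1/(3n)$, and by the wire from $o_{e,\xi,z_e}$. That wire has posterior probability at least $\gamma n/(3W)$. On the main deals her action does not affect the rollout, because Bob's blueprint passes. So announcing $\xi+z_e$ beats every other action by at least $\gamma^2n/(6W)>\theta$, and her key is $z_e$.

*Bob.* Suppose he holds $v$ and hears $m$. For each edge at $v$, exactly one $\xi$ leads to $m$. His belief is therefore uniform over these $d$ edges. Announcing $z|_v$ always succeeds, and every other action fails with probability at least $1/d$. The difference in value is at least $\gamma/d>\theta$, so he announces $z|_v$.

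*The bonus.* All $K$ deals are main deals with probability at least $1-K\gamma$. Given this, every round succeeds, and is a hit with conditional probability at least $0.59\kappa$. By the Azuma–Hoeffding inequality and (4), there are at least $0.57\kappa K$ hits with probability at least $1-\varepsilon/8$. Hits are public, so (1) then forces Alice to claim. The value is at least $(1-\varepsilon/8)^3\ge1-\varepsilon$. ∎

### B.2 Agreement under Noise

Let $M\ge2$ be an integer and let $0<\rho\le1/2$. Draw $u$ uniformly from $\mathbb Z_M^I$. Obtain $u'$ by changing each coordinate independently, adding $+1$ or $-1$ with probability $\rho/2$ each. Put

$$w(u)_e=\tfrac12+\tfrac14\cos(2\pi u_e/M).$$

The true game, which is also Alice's model, is $G(w(u))$. Bob's model is $G(w(u'))$. Write $\Lambda=\rho|I|/M^2$.

**Lemma 3.** *Let $A$ and $A'$ be partial functions on $\mathbb Z_M^I$. Suppose $A(u)$ takes each value with probability at most $e^{-|I|/1250}$. Then $A(u)$ and $A'(u')$ are both defined and equal with probability at most $e^{-c\Lambda}$, where $c>0$ is an absolute constant.*

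*Proof.* Let $\mu$ be the uniform measure, and let $\Phi$ be the symmetric transition operator from $u$ to $u'$. On one coordinate its eigenvalues are

$$1-\rho\big(1-\cos(2\pi j/M)\big)\in\big[0,\ e^{-8\rho j^2/M^2}\big],\qquad -M/2<j\le M/2.$$

After $2k$ steps, the density of one coordinate relative to uniform is therefore at most $1+2\sum_{j\ge1}e^{-16k\rho j^2/M^2}$. This is at most $e^{1/2500}$ for some integer $k=O(M^2/\rho)$.

Let $U$ be a level set of $A$. Jensen's inequality, applied to the spectral measure of $1_U$, gives

$$\left(\frac{\|\Phi1_U\|^2}{\mu(U)}\right)^k\le\frac{\langle1_U,\Phi^{2k}1_U\rangle}{\mu(U)}\le e^{|I|/2500}\mu(U)\le e^{-|I|/2500}.$$

Applying Cauchy–Schwarz twice, the probability of agreement is

$$\sum_y\langle\Phi1_{A=y},1_{A'=y}\rangle\le e^{-|I|/(5000k)}\sum_y\sqrt{\mu(A=y)\,\mu(A'=y)}\le e^{-|I|/(5000k)}.\qquad∎$$

### B.3 One Round

Play on the main deals of a round is described by Alice's action $f(e,\xi)$ and Bob's reply $g(v,m)$. Call $(f,g)$ *good for $u$* if, on a uniform main deal in $G(w(u))$, the failure probability is at most $\nu$ and the hit probability is at least $0.54\kappa$.

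**Lemma 4.** *If $f$ is a function of $u$ and $g$ is a function of $u'$, then $(f,g)$ is good for $u$ with probability at most $3e^{-c\Lambda}$.*

*Proof.* Call a word a *near-codeword* if it violates at most $12\nu n$ vertices. Apply Lemma 1(a) to the difference of two near-codewords. It shows that their distance is either greater than $\eta n$ or at most $24d\nu n\le\eta n/2$. Being within distance $\eta n$ is therefore an equivalence relation on near-codewords. We call its classes *clusters* and fix a representative of each. The clusters do not depend on $u$.

For each $m\in\mathbb F_3$ we define one word from $f$ alone and one from $g$ alone.

- If $f(e,\cdot)$ is a permutation of $\mathbb F_3$, put $\alpha^m_e=m-\xi$, where $f(e,\xi)=m$. Otherwise put $\alpha^m_e=0$.
- Fix an endpoint $v_e$ of each edge. Put $\beta^m_e=g(v_e,m)_e$, or 0 if Bob passes.

Suppose $(f,g)$ is good for $u$. Call an edge *spoiled* if it occurs in a failing main deal. At most $6\nu n$ edges are spoiled. If $e$ is not spoiled, then for both endpoints $v$ and every $\xi$,

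$$g(v,f(e,\xi))_e=f(e,\xi)-\xi.$$

So $f(e,\xi)$ determines $\xi$, and $f(e,\cdot)$ is a permutation. It follows that $\alpha^m_e=\beta^m_e=g(v,m)_e$ for every $m$ and both endpoints $v$.

Thus $\alpha^m$ and $\beta^m$ differ only on spoiled edges, and violate only endpoints of spoiled edges. They are near-codewords in the same cluster.

The hit probability is at most $6\nu+\frac\kappa3\sum_ms(\alpha^m,w(u))$. So for some $m$, the representative of the cluster of $\alpha^m$ has score at least

$$0.54-(6+24d)\nu/\kappa\ge0.52.$$

Let $A_m(u)$ be the cluster of $\alpha^m$, defined only if $\alpha^m$ is a near-codeword and the cluster's representative has score at least $0.52$. Let $A'_m(u')$ be the cluster of $\beta^m$, if it has one. We have shown that a good pair has $A_m(u)=A'_m(u')$ for some $m$.

The score of a fixed word is an average of $|I|$ independent variables in $[0,1]$, each with mean at most $1/2$. By Hoeffding's inequality it reaches $0.52$ with probability at most $e^{-|I|/1250}$. So Lemma 3 applies for each of the three values of $m$. ∎

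### B.4 The Whole Game

Fix a protocol and its seed, and draw the $K$ deals in advance, independently of $(u,u')$. At the start of a round, both agents' histories are determined by the earlier deals and the *record* of announcements and coin tosses. For given deals there are at most $S=(6\cdot3^d)^K$ records.

Once the round, the earlier deals and the record are fixed, Alice's map $f$ depends only on $u$, and Bob's map $g$ depends only on $u'$. We apply Lemma 4 to every round and every possible record, and then average over the deals. The probability that some round is played with a good pair is at most

$$3KSe^{-c\Lambda}.\tag{5}$$

This is at most $\varepsilon/8$ once $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on $\varepsilon$.

If round $j$ is reached, has a main deal, and is played with a pair that is not good, put

$$X_j=\mathbf 1[\text{hit}]-\mathbf 1[\text{failure}]/\nu.$$

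Otherwise put $X_j=0$. Given $(u,u')$ and the earlier rounds, $X_j$ has mean at most $0.54\kappa$. Indeed, either the hit probability is below this number, or the failure probability exceeds $\nu$ and the mean is negative.

If the bonus is paid and no round used a good pair, then $\sum_jX_j\ge0.57\kappa K$. By the Azuma–Hoeffding inequality and (4), this has probability at most $\varepsilon/8$. All other payments total at most $K\gamma=\varepsilon/8$. So if $\Lambda\ge\Lambda_0$, the expected return, averaged over the seed and $(u,u')$, is at most $3\varepsilon/8$.

It remains to choose $M$ and $\rho$.

*Small errors.* Take $\rho=1/2$ and $M=\lfloor\sqrt{|I|/(2\Lambda_0)}\rfloor$. Each bias changes by at most $\pi/(2M)$. A trajectory contains at most $K$ tosses, and each outcome has probability at least $1/4$. So Bob's model is $\delta$-accurate with $\delta=2\pi K/M=O(1/\sqrt R)$.

*Few errors.* Take $M=2$ and $\rho=4\Lambda_0/|I|$. By Markov's inequality, at most $16\Lambda_0$ biases change with probability at least $3/4$.

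For every $M\ge2$ we have $\mathbb E|w(u)_e-\frac12|\ge\frac14\mathbb E\cos^2(2\pi u_e/M)\ge\frac18$. Hence $w(u)$ is typical with probability $1-e^{-\Omega(R)}$.

In both cases, with probability at least $1/2$, the vector $w(u)$ is typical and the two models are as close as required. Some pair $(u,u')$ in this event has expected return at most $3\varepsilon/4$. Together with Lemma 2, this proves Theorem 1. ∎

*Proof of Corollary 2.* Include the $B$ exchanged bits in the record. This multiplies (5) by $2^B$, so $\Lambda_0=O(B+1)$ suffices. The choice for small errors then gives $\delta=O(\sqrt{(B+1)/R})$, and $M\ge2$ holds when $B\le R/C$. ∎

## Appendix C: Proof of Theorem 2

The following lemma is the rounding scheme of Kindler et al. (2008), which uses correlated sampling (Holenstein 2007). We include a proof of the form we need.

**Lemma 5.** *For every $D$ and $h>0$ there is a random map $F:[0,1]^D\to\mathbb R^D$ such that $\|F(q)-q\|_\infty\le h$ and $\Pr[F(q)\ne F(q')]\le4\|q-q'\|_2/h$.*

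*Proof.* Let $\phi(y)=h^{-1/2}\cos(\pi y/2h)$ on $[-h,h]$, and let $\phi=0$ elsewhere. Put $\psi_q(y)=\prod_i\phi(y_i-q_i)$. We have $\int\phi^2=1$, $\int\phi\phi'=0$ and $\int(\phi')^2=(\pi/2h)^2$. Integrating along the segment from $q$ to $q'$ gives

$$\|\psi_q-\psi_{q'}\|_2\le\frac{\pi}{2h}\|q-q'\|_2.$$

Draw independent uniform points $(y_j,s_j)$ from $[-h,1+h]^D\times[0,h^{-D}]$. Let $F(q)$ be the first $y_j$ with $s_j<\psi_q(y_j)^2$. If the first point accepted for either $q$ or $q'$ is accepted for both, then $F(q)=F(q')$. This fails with probability at most $\int|\psi_q^2-\psi_{q'}^2|\le2\|\psi_q-\psi_{q'}\|_2$. ∎

Take $h=\theta/4$. Let $\pi^i$ be the joint policy that agent $i$ constructs from her model. Let $\pi^*$ be the policy constructed from the true game with the same seed. Then $\pi^*$ is a $\theta$-search policy, so its value is at least $V_\theta(G)$.

Run $\pi^*$ in $G$. If every $\pi^i$ agrees with it along the resulting trajectory, the team plays that same trajectory. It therefore suffices to bound the probability of disagreement for one agent and multiply by $N$.

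**Joint rounding.** Suppose $\pi^i$ and $\pi^*$ agree at all AOHs belonging to the first $t-1$ public histories of the run. Then the same trajectories reach the $t$-th public history under both policies. The two vectors of action values have the same index set, and by (2) they are within $3\delta\sqrt{R|\mathcal A|}$ in Euclidean norm.

The part of the seed used at step $t$ is fresh. So the rounded vectors differ with probability at most $48\delta\sqrt{R|\mathcal A|}/\theta$. Summing over the $T$ steps gives the first bound.

**Separate rounding.** Run $\pi^*$ and $\pi^i$ in $G$ with the same chance outcomes. Let $m_t$ be the probability that they diverge within $t$ steps. Condition on the parts of the seed used in those steps, and let $\mu$ and $\mu'$ be the two laws of the trajectory before step $t+1$. Then $\mathbb E\,\mathrm{TV}(\mu,\mu')\le m_t$.

For an AOH $\tau$ of the acting agent with $\mu(\tau)>0$, let $d_\tau$ be the total variation distance between $\mu(\cdot\mid\tau)$ and $\mu'(\cdot\mid\tau)$. Put $d_\tau=1$ if $\mu'(\tau)=0$. In either case $\mu(\tau)d_\tau\le\sum_{x\in\tau}|\mu(x)-\mu'(x)|$, where the sum is over trajectories in $\tau$. Hence

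$$\sum_\tau\mu(\tau)d_\tau\le2\,\mathrm{TV}(\mu,\mu').$$

Put $k=16\sqrt{|\mathcal A|}/\theta$. If $\mu'(\tau)>0$, the action values at $\tau$ differ by at most $d_\tau+3\delta$. So the two policies choose different actions there with probability at most $k(d_\tau+3\delta)$. If $\mu'(\tau)=0$, this bound is trivial.

It follows that $m_{t+1}\le(1+2k)m_t+3k\delta$. Since $m_0=0$,

$$m_T\le\tfrac32\,\delta\,(1+2k)^T\le2\delta\,\big(33\sqrt{|\mathcal A|}/\theta\big)^T.\qquad∎$$
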